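# Window Collapse and Efficiency Saturation in Adversarial Ramp Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, an adversarial ramp classifier pays a variance factor $1/p$ for using only the fraction $p$ of observations inside its margin window. This factor diverges as the window closes. We determine how the cost saturates when there are $d\to\infty$ Gaussian noise directions, each with variance of order $\tau^2$. There are two mechanisms, selected by $\alpha=d/(n\tau^2)$. When $\alpha\to0$, the sandwich covariance is replaced by an explicit mixture of ridge sandwiches. When $\alpha\to\infty$, observations near the window are fitted one at a time, and the error freezes below an explicit critical width. Both formulas give the leading constant for approximate global minimizers, uniformly from fixed low-risk windows down to the robust zero-one loss. They add a third factor to the selection–curvature decomposition and identify the widths at which that factor matters.

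## 1 Introduction

Wang, Wang and Chen [1] compare adversarial ramp fitting with the normalized signed mean. In fixed dimension, the ratio of the variances that the two methods put on a pure-noise feature is $p^{-1}(h_z/h_b)^2$. Here $p$ is the probability of the active window, and $h_z/h_b$ is a ratio of curvatures. They also study what happens when the window widens. We ask what happens when it closes.

Their ratio diverges as the width $\gamma$ tends to zero, although the fitted vector stays on the sphere. Something must therefore stop the growth. The answer depends on the variance of the individual noise features as well as on their total energy. Our contributions are as follows.

1. **Collective saturation.** If $d\ll n\tau^2$, one matrix formula describes quadratic forms of the error at every low-risk width (Theorem 1). The crossover occurs at $\gamma\asymp(\tau^4d/n)^{1/3}$. The noise may be anisotropic, and no logarithmic slack is needed.
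2. **Memorization and freezing.** If $d\gg n\tau^2$, the crossover moves to $\gamma\asymp(\tau^2d/n)^{1/2}$. The error has a closed form, whose leading term is independent of $\gamma$ below a critical width (Theorem 2).
3. **A third efficiency factor.** The ratio in [1] is multiplied by an explicit factor below one (Corollary 1). At narrow widths, adding pure-noise features can reduce the error in the principal block (Corollary 2).

**Related Work.** The closest result is Theorem 2 of [1], which fixes both dimension and width. Koo et al. [2] treat the hinge loss. For indicator losses, Kim and Pollard [3] obtain fixed-dimensional cube-root limits, and Horowitz [4] recovers normality by smoothing. Mukherjee et al. [5] obtain the maximum score rate $(d/n)^{1/3}$ up to logarithms, without its constant. Sharp results for nonconvex losses in proportional dimension [6, 7] rely on stability or trivialization conditions. Our first regime instead corresponds to full replica symmetry breaking.

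The Gaussian problem behind Theorem 1 was studied with the replica method in [8, 9, 10], and rigorous free-energy results appear in [11, 12]. Fyodorov and Sommers [9] and Chen and Sen [13] identify the concavity criterion for full replica symmetry breaking. We verify that criterion for the ramp and prove the ground-state formula that we need, for a rough field in an anisotropic well. The upper bound uses the cascade comparison of [14, 15]. The lower bound adapts the iterations of Bolthausen [16] and Subag [17], joined in two phases as in [18]. The Lindeberg transfer follows an idea used for sparse graphs in [19].

Theorem 2 uses near-orthogonality of high-dimensional noise, as in work on support vector proliferation [20]. Here it is needed only for observations near the window, so $d\ll n$ is allowed. The scalar proximal map of the ramp is known [21].

## 2 Model and Population Structure

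Multiply each input by its label and rotate the signal into the first coordinate. An observation is then an independent pair

$$U\sim N(m,\sigma^2),\qquad \Xi\sim N(0,\Gamma),\qquad C_0^{-1}\tau^2I_d\preceq\Gamma\preceq C_0\tau^2I_d. \tag{1}$$

Fix $m>\varepsilon>0$, $\sigma>0$, $C_0\ge1$ and $0<\gamma_0<2(m-\varepsilon)$. The quantities $d$, $\Gamma$, $\tau\in(0,C_0]$ and $\gamma\in[0,\gamma_0]$ may depend on $n$. Constants $c,C$ never depend on $n$.

The model of [1, Section 3] has $\Gamma=\operatorname{diag}(\sigma^2I_{r-1},\tau^2I_k)$. It satisfies (1) for all $r,k$ when $\tau$ is bounded below, and for arbitrarily small $\tau$ when $r=1$.

For a unit vector $w=(w_0,\theta)$, define

$$\ell_w=\phi(w_0U+\theta^\top\Xi-\varepsilon),\qquad \phi(t)=\int_0^1\mathbf 1\{t\le\gamma s\}\,ds .$$

This is the ramp for $\gamma>0$ and the robust zero-one loss for $\gamma=0$. A sphere of radius $B$ is covered by replacing $\gamma$ with $\gamma/B$. Write $R(w)=P\ell_w$, $R_n(w)=P_n\ell_w$, $w^\star=(1,0)$ and $\mathcal E(w)=R(w)-R(w^\star)$.

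Let $f$ be the density of $U$. Let $\bar f$, $h_0$ and $h_1$ be the averages of $f(u)$, $uf(u)$ and $f'(u)$ over $[\varepsilon,\varepsilon+\gamma]$, or their values at $\varepsilon$ if $\gamma=0$. All three are bounded above and away from zero. Put

$$\begin{gathered}H=h_0I+h_1\Gamma,\qquad T=\operatorname{tr}\Gamma,\qquad \alpha=\frac d{n\tau^2},\\ \gamma_c=\tau^2\max\{\alpha^{1/3},\alpha^{1/2}\},\qquad \omega=\max\{\gamma,\gamma_c\},\qquad e_n=\frac{\tau^2d}{n\omega}.\end{gathered} \tag{2}$$

The squared error will have order $e_n$. Throughout, $\widehat w=(\widehat w_0,\widehat\theta)$ is a measurable unit vector with

$$R_n(\widehat w)\le\inf_{\|w\|=1}R_n(w)+o_p(e_n). \tag{3}$$

We will use the smoothed loss $\phi^h(t)=h^{-1}\int_0^h\phi(t+s)\,ds$. It satisfies

$$\phi(t+h)\le\phi^h(t)\le\phi(t),\qquad \int(\phi-\phi^h)=\frac h2,\qquad \operatorname{Lip}(\phi^h)\le\frac1{\max\{\gamma,h\}}. \tag{4}$$

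**Lemma 1 (Growth and Consistency).** *There is $c_0>0$ such that $\mathcal E(w)\ge c_0(1-w_0)$ on the sphere. For $w_0\ge1/2$,*
$$\mathcal E(w)=\tfrac12\theta^\top H\theta+O(\|\theta\|^4).$$
*If $T/n\to0$, then $\widehat w_0\to1$ in probability.*

*Proof.* A Gaussian margin has risk below $1/2$ exactly when its mean exceeds $\gamma/2$, and its risk is then nondecreasing in its variance. This is [1, Lemma 1], and it is immediate for $\gamma=0$.

Since $R(w^\star)\le1/2-c$, it suffices to consider $mw_0>\varepsilon+\gamma/2$. Removing the variance of $\theta^\top\Xi$ gives
$$R(w)\ge\int_0^1\mathbb P\{U\le(\varepsilon+\gamma s)/w_0\}\,ds\ge R(w^\star)+c(1-w_0).$$
The risk is a smooth function of $(w_0,\theta^\top\Gamma\theta)$ for $w_0\ge1/2$. Its gradient at $(1,0)$ is $(-h_0,h_1/2)$, which gives the expansion.

Fix $0<h\le\varepsilon/2$. By Rademacher contraction, the empirical $\phi^h$-risk is uniformly within $O_p(\sqrt{(1+T)/n})$ of its mean. Apply (4) and the growth bound at attack $\varepsilon-h$. Uniformly in $w$,
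$$R_n(w)\ge R_n(w^\star)+c(1-w_0)-Ch-o_p(1).$$
Since $e_n\le C\sqrt{T/n}$ and $h$ is arbitrary, consistency follows. ∎

The fluctuations of the loss are governed by the kernel
$$\kappa_\gamma(t)=\frac{1-e^{-\gamma^2/(4t)}}{\gamma^2\sqrt{\pi t}},\qquad \kappa_0(t)=\frac{t^{-3/2}}{4\sqrt\pi}, \tag{5}$$
which decreases in $\gamma$. For standard normal $Z$, put
$$D_\gamma(u)=\mathbb E\int\{\phi(s+\sqrt uZ)-\phi(s)\}^2ds .$$

**Lemma 2 (Ramp Kernel).** *We have*
$$D_\gamma(u)=\int_0^\infty\min\{u,2t\}\,\kappa_\gamma(t)\,dt,\qquad 0\le D_0-D_\gamma\le\gamma/3, \tag{6}$$
*and $\int_0^\infty\kappa_\gamma=1/\gamma$ for $\gamma>0$. The function $y=\kappa_\gamma^{-1/2}$ has $y'>0$ and $y''<0$.*

*Proof.* Expanding the square gives
$$D_\gamma(u)=\mathbb E\int_0^1\!\!\int_0^1(\sqrt u|Z|-\gamma|s-s'|)_+\,ds\,ds'. \tag{7}$$
This proves the inequality in (6). It also gives $D_0(u)=\sqrt{2u/\pi}$, which settles the case $\gamma=0$.

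For $\gamma>0$, the heat equation gives $D_\gamma'(u)=\gamma^{-2}\mathbb E(\gamma-\sqrt u|Z|)_+$, and then $-2D_\gamma''(2t)=\kappa_\gamma(t)$. Integrate, using $D_\gamma(0)=D'_\gamma(\infty)=0$ and $D_\gamma'(0)=1/\gamma$.

With $x=\gamma^2/(4t)$, differentiation gives
$$\frac{ty'}y=\frac14+\frac{x}{2(e^x-1)},\qquad \frac{16t^2y''}y=-\frac{3e^{2x}-(8x^2-12x+6)e^x+3-12x-4x^2}{(e^x-1)^2}.$$
In the last numerator, the coefficient of $x^j/j!$ for $j\ge3$ is $3\cdot2^j-8j^2+20j-6$. It is positive for $j\ge8$. The terms of degree at most seven sum to
$$x^2\Big(3-\frac{x^2}4+\frac{x^4}{40}\Big)+x^3\Big(1-\frac{x^2}{12}+\frac{x^4}{40}\Big).$$
Both brackets are quadratics in $x^2$ with negative discriminant. Hence $y''<0$. ∎

## 3 Exact Error Across Window Widths

A window of width $\gamma_c$ contains about $n\gamma_c$ observations. This number is much larger than $d$ when $\alpha\to0$ and much smaller than $d$ when $\alpha\to\infty$. The two cases have different answers.

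For $t>0$, let $\lambda_n(t)$ be the least $\lambda\ge0$ such that
$$\frac{\bar f}n\,\kappa_\gamma(t)\operatorname{tr}\big[\Gamma^2(H+\lambda\Gamma)^{-2}\big]\le1, \tag{8}$$
and define
$$\Omega=\frac{\bar f}n\int_0^\infty\kappa_\gamma(t)\,\Gamma\,\{H+\lambda_n(t)\Gamma\}^{-2}\,dt. \tag{9}$$

**Theorem 1 (Collective Saturation).** *Suppose $d\to\infty$ and $\alpha\to0$. Take any sequence of widths in $[0,\gamma_0]$ and any estimator satisfying (3). Then $\operatorname{tr}\Omega\asymp e_n$. For every deterministic sequence of symmetric matrices $Q$ with bounded operator norm,*
$$\widehat\theta^\top Q\widehat\theta=\operatorname{tr}(Q\Omega)+o_p(e_n).$$
*In particular, $\mathcal E(\widehat w)=\tfrac12\operatorname{tr}(H\Omega)\{1+o_p(1)\}$.*

Setting $\lambda_n\equiv0$ in (9) gives $p\Gamma H^{-2}/(n\gamma^2)$ with $p=\gamma\bar f$. This is the sandwich covariance of [1]. Formula (9) spreads the score variance over scales $t$ and applies a ridge penalty at the fine scales. The penalty is positive for all small $t$, because $\kappa_\gamma(0+)=\infty$.

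**Theorem 2 (Memorization and Freezing).** *Suppose $\alpha\to\infty$, $T/n\to0$ and $nT\to\infty$. Put $\eta=T/(nh_0)$. For any sequence of widths in $[0,\gamma_0]$ and any estimator satisfying (3), we have $\|\widehat\theta\|^2=q_n\{1+o_p(1)\}$ and $\mathcal E(\widehat w)=\tfrac12h_0q_n\{1+o_p(1)\}$, where*
$$q_n=\frac{n\bar f}T\times\begin{cases}\dfrac{\eta^2}\gamma\Big(1-\dfrac\eta{6\gamma^2}\Big),&\gamma\ge\sqrt{\eta/2},\\[2mm] \dfrac{(2\eta)^{3/2}}3,&\gamma\le\sqrt{\eta/2}.\end{cases} \tag{10}$$

Thus every width below $\sqrt{\eta/2}$ gives the same leading error,
$$\|\widehat\theta\|^2=\sqrt{\frac{8T}{9n\varepsilon^3f(\varepsilon)}}\;\{1+o_p(1)\}. \tag{11}$$
The hypotheses of Theorem 2 force $\tau\to0$, so this is a nearly low-rank phenomenon. They allow both $d\ll n$ and $d\gg n$.

## 4 Proof of Theorem 1

We first solve a Gaussian maximization problem. We then transfer its value to the empirical objective and differentiate in the curvature.

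**The Gaussian Problem.** Fix $a>0$ and $\bar\gamma\ge0$. Put $\kappa=a\kappa_{\bar\gamma}$, $D=aD_{\bar\gamma}$ and $\mathcal K(t)=\int_t^\infty\kappa$. Let $W$ be the continuous centered Gaussian field on $\mathbb R^d$ with
$$W(0)=0,\qquad \mathbb E\{W(x)-W(x')\}^2=D(\|x-x'\|^2)/d.$$
It exists in every dimension, since $D(\|x-x'\|^2)$ is by definition a squared $L^2$ distance.

Let $K$ be symmetric with spectrum in a fixed compact subset of $(0,\infty)$. Write $m_j(\lambda)=d^{-1}\operatorname{tr}(K+\lambda)^{-j}$ and
$$\mathcal V(K)=\frac12\int_0^\infty\min_{\lambda\ge0}\{\kappa(t)m_1(\lambda)+\lambda\}\,dt.$$
The integrand is at most $C\min\{\kappa,\sqrt\kappa\}$, so the integral is finite. Define $t_*$ by $\kappa(t_*)m_2(0)=1$. The minimizer $\lambda(t)$ vanishes for $t\ge t_*$ and solves $\kappa(t)m_2(\lambda)=1$ for $t<t_*$. Put
$$q=\int_0^\infty\kappa(t)m_2(\lambda(t))\,dt=t_*+m_2(0)\mathcal K(t_*). \tag{12}$$

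**Proposition 1.** *For fixed $L$ with $L^2>\sup_d q$, as $d\to\infty$,*
$$\mathbb E\sup_{\|x\|\le L}\{W(x)-\tfrac12x^\top Kx\}-\mathcal V(K)\to0.$$

The next two paragraphs prove this. By passing to subsequences, we may assume that the spectral distribution converges. In those paragraphs $m_j$, $\lambda$, $t_*$, $q$ and $\mathcal V$ refer to the limit.

We use the Sudakov–Fernique inequality in the form of [22]. Consider two Gaussian vectors of length $N$ with equal means. If the increment variances of the first are all smaller, so is its expected maximum. If the increment variances differ by at most $v$, the expected maxima differ by at most $\sqrt{v\log N}$.

We also use $\varsigma$-nets of the ball, which have at most $(3L/\varsigma)^d$ points. By Dudley's bound, restricting to such a net changes the expected supremum by an amount that tends to zero with $\varsigma$, uniformly in $d$.

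**Upper Bound.** First let $\bar\gamma>0$. On $(0,t_*]$ put $\beta(t)=-\lambda'(t)/\kappa(t)$. Differentiating $m_2(\lambda(t))=y(t)^2$, where $y=\kappa^{-1/2}$, gives
$$\beta(t)=y'(t)\,\frac{m_2(\lambda(t))^{3/2}}{m_3(\lambda(t))}.$$
The logarithmic derivative of $m_2^{3/2}/m_3$ is $3(m_4/m_3-m_3/m_2)$, which is nonnegative by Cauchy–Schwarz. Since $\lambda(t)$ decreases, Lemma 2 shows that $\beta$ is positive and strictly decreasing, whatever the spectrum.

Choose $t_*=t_0>\dots>t_N=0$ and $\lambda_0>0$. Set
$$\beta_j=\beta(t_{j-1}),\qquad \delta_j=\mathcal K(t_j)-\mathcal K(t_{j-1}),\qquad \lambda_j=\lambda_{j-1}+\beta_j\delta_j.$$

Take a tree of depth $N$ with countably many children per vertex. At depth $j$, weight each family of siblings by the points of an independent Poisson process of intensity $b_je^{-b_jv}dv$, where $b_j=d\beta_j$. Let $v_\nu$ be the total weight on the path to the leaf $\nu$.

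Suppose $F_\nu$ is a fixed function $F$ of independent marks along that path, with identically distributed marks at each depth. The standard cascade identity is
$$\mathbb E\sup_\nu(v_\nu+F_\nu)-\mathbb E\sup_\nu v_\nu=\mathbb EF^{(0)},\qquad F^{(j-1)}=b_j^{-1}\log\mathbb E_je^{b_jF^{(j)}}, \tag{13}$$
where $F^{(N)}=F$ and $\mathbb E_j$ integrates the depth-$j$ mark. Indeed, the maximum of such a Poisson process, shifted by iid marks $M$, is $b_j^{-1}\log\mathbb Ee^{b_jM}$ plus a Gumbel variable divided by $b_j$. Iterating gives (13). The Gumbel terms contribute constants that do not depend on $F$ and are finite because $b_{j-1}<b_j$.

Form three independent sums of centered Gaussian marks along each path:

- $Z_\nu\in\mathbb R^{d+1}$, with covariance $\mathcal K(t_0)I/d$ at the root and $\delta_jI/d$ at depth $j$;
- $Y_\nu\in\mathbb R$, with variance $L^2\delta_j/d$ at depth $j$;
- $Y'_\nu\in\mathbb R$, with variance $d^{-1}\int_{t_j}^{t_{j-1}}t\kappa(t)\,dt$ at depth $j$.

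Put $\bar x=(x,\sqrt{L^2-\|x\|^2})$. We compare $W(x)+Y_\nu$ with $Z_\nu^\top\bar x+Y'_\nu$. For leaves sharing exactly $j$ edges, the increment variance of the second process minus that of the first is
$$\frac1d\Big\{\mathcal K(t_j)\|\bar x-\bar x'\|^2+\int_0^{t_j}2t\kappa(t)\,dt-D(\|x-x'\|^2)\Big\}.$$
This is nonnegative by (6). Apply Sudakov–Fernique conditionally on the weights, with means $v_\nu-\frac12x^\top Kx$. With $\bar K=K\oplus0$, bound
$$Z_\nu^\top\bar x-\tfrac12x^\top Kx\le\tfrac12Z_\nu^\top(\bar K+\lambda_N)^{-1}Z_\nu+\tfrac12\lambda_NL^2 .$$

Now evaluate both sides by (13). The process $Y$ contributes $L^2(\lambda_N-\lambda_0)/2$, and $Y'$ contributes $\frac12\sum_j\beta_j\int_{t_j}^{t_{j-1}}t\kappa(t)\,dt$. In the quadratic form, Gaussian integration at depth $j$ replaces $\lambda_j$ by $\lambda_{j-1}$ and adds
$$\frac1{2d\beta_j}\log\frac{\det(\bar K+\lambda_j)}{\det(\bar K+\lambda_{j-1})}\longrightarrow\frac1{2\beta_j}\int_{\lambda_{j-1}}^{\lambda_j}m_1 .$$
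The root contributes $\frac12\mathcal K(t_0)m_1(\lambda_0)$ in the limit.

Let $\tilde\beta$ equal $\beta_j$ on $(t_j,t_{j-1}]$ and zero beyond $t_*$, and put $\tilde\lambda(t)=\int_t^\infty\tilde\beta\kappa$. Collecting terms bounds the limit superior of the expected supremum by
$$\frac12\int_0^\infty\big\{\kappa\,m_1(\lambda_0+\tilde\lambda)+\tilde\lambda\big\}\,dt+\frac{\lambda_0L^2}2 .$$
We have $\tilde\lambda\le\lambda$, and $\tilde\lambda\to\lambda$ pointwise as the mesh shrinks. Letting $\lambda_0\downarrow0$ as well, dominated convergence gives $\mathcal V$.

For $\bar\gamma=0$, compare on a $\varsigma$-net with the field of a small positive width $g$. By (6), the expected maxima differ by at most $C_\varsigma\sqrt g$. The value $\mathcal V$ at width $g$ is smaller, since $\kappa_g\le\kappa_0$. Let $g\downarrow0$ and then $\varsigma\downarrow0$.

**Lower Bound.** On the sphere $\|x\|^2=q$, the covariance of $W$ is $\xi(x^\top x')/d$, where
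$$\xi(s)=D(q)-\tfrac12D(2q-2s),\qquad \xi'(s)=\mathcal K(q-s).$$
A continuous inner-product kernel that is positive definite on spheres of every dimension is a power series with nonnegative coefficients [23]. Truncating this series removes an independent centered field, so it cannot increase the expected supremum.

We therefore first work with a truncation of degree at least two, still called $\xi$. Then $W(x)=d^{-1/2}\langle\mathbf G,\Phi(x)\rangle$, where $\mathbf G$ is a finite standard Gaussian vector and $\Phi$ is a polynomial map with $\langle\Phi(x),\Phi(x')\rangle=\xi(x^\top x')$. We use this formula to extend $W$ inside the sphere.

Fix $0=q_0<\dots<q_N=q$ and numbers $\lambda_j\ge0$. Put $\delta_j=\xi'(q_j)-\xi'(q_{j-1})$, where terms with index $-1$ are zero. Start from $x_0=0$. Let $\Pi_j$ project onto the orthogonal complement of $x_1,\dots,x_j$, and set
$$g_j=\delta_j^{-1/2}\,\Pi_j\{\nabla W(x_j)-\nabla W(x_{j-1})\}.$$
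Let $x_{j+1}-x_j$ be the positive multiple of $\Pi_j(K+\lambda_j)^{-1}g_j$ with squared length $q_{j+1}-q_j$. Then $x_i^\top x_j=q_{\min\{i,j\}}$.

For $v$ in the range of $\Pi_j$, put $E_jv=\delta_j^{-1/2}\{\partial_v\Phi(x_j)-\partial_v\Phi(x_{j-1})\}$. We have
$$\langle\partial_v\Phi(x),\partial_{v'}\Phi(x')\rangle=\xi'(x^\top x')\,v^\top v'+\xi''(x^\top x')(v^\top x')(v'^\top x),$$
and the last term vanishes when $x'=x_i$ with $i\le j$. Hence each $E_j$ is an isometry whose range is orthogonal to the earlier ranges. Similarly, $\langle E_jv,\Phi(x_N)\rangle=\sqrt{\delta_j}\,v^\top x_N$.

Each step therefore reveals fresh orthonormal coordinates of $\mathbf G$. Given the past, $g_j\sim N(0,\Pi_j/d)$, and
$$\mathbb EW(x_N)=\sum_{j<N}\sqrt{\delta_j}\;\mathbb E\,g_j^\top x_N .$$

The projections have corank at most $N$. The $g_j$ can thus be coupled within $o_p(1)$ to independent $N(0,I/d)$ vectors, and
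$$x_{j+1}-x_j=c_j(K+\lambda_j)^{-1}g_j+o_p(1),\qquad c_j^2=\frac{q_{j+1}-q_j}{m_2(\lambda_j)}.$$
Cross terms vanish in the limit, and all second moments are bounded. Hence $\mathbb E\{W(x_N)-\frac12x_N^\top Kx_N\}$ converges to
$$\frac12\sum_{j<N}\Big\{\delta_jm_1(\lambda_j)+\lambda_j(q_{j+1}-q_j)-(c_j-\sqrt{\delta_j})^2m_1(\lambda_j)\Big\}. \tag{14}$$
Letting the truncation degree grow shows that (14) is a lower bound for the original $\xi$ as well.

It remains to choose the grid. Put $q_*=q-t_*$. By (12), the increasing, strictly convex map $s\mapsto m_2(0)\xi'(s)$ is tangent to the diagonal at $q_*$. Its iterates from zero therefore increase to $q_*$. Use many of these iterates as the first grid points, with $\lambda_j=0$. Then $c_j^2=\delta_j$, so their contribution to (14) tends to $\frac12m_1(0)\mathcal K(t_*)$.

Next step to $q_*$, and cover $[q_*,q-\varsigma]$ by a fine uniform grid, taking $\lambda_j=\lambda(q-q_j)$. The two steps adjacent to $q_*$ have vanishing contributions. On the other steps $c_j^2/\delta_j\to1$ uniformly, because $\kappa\,m_2(\lambda)=1$. Their contribution tends to $\frac12\int_\varsigma^{t_*}\{\kappa m_1(\lambda)+\lambda\}$.

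A last step to $q$, with $\lambda_j=0$, contributes at least $-C\varsigma$. Letting $\varsigma\downarrow0$ gives $\mathcal V$ and proves Proposition 1.

**Rate and Oscillation.** Return to the sample. Put $\rho=\tau\sqrt{e_n}$, $\iota=\sqrt{d/(n\omega)}$ and $\chi(s)=\min\{1,s/\gamma\}$, with $\chi\equiv1$ if $\gamma=0$. For $\alpha\le1$, (2) gives
$$\omega=\max\{\gamma,\rho\},\qquad \chi(\rho)=\rho/\omega,\qquad \iota=e_n/\rho=\rho/\tau^2\le\alpha^{1/3}. \tag{15}$$

Write $\Xi=\Gamma^{1/2}G$. Index losses by $z=(w_0,v,u)$, where $\ell_z=\phi(w_0U+v^\top G+u-\varepsilon)$. A classifier corresponds to $v=\Gamma^{1/2}\theta$ and $u=0$, and $w^\star$ corresponds to $z^\star=(1,0,0)$. If $w_0,w_0'\ge1/2$ and $\|z-z'\|\le s$, then
$$\mathbb E|\ell_z-\ell_{z'}|^j\le C^jj!\,s\,\chi(s)^{j-1},\qquad j\ge2. \tag{16}$$

To prove this, condition on $G$. Changing $(v,u)$ shifts the margin by some $\Delta$. The conditional moment is at most $C|\Delta|\chi(|\Delta|)^{j-1}$, because $\int|\phi(t+\Delta)-\phi(t)|\,dt=|\Delta|$. Changing $w_0$ alters each indicator in $\phi$ on an interval $I$ of $U$-values with $\int_Idt/|t|\le Cs$. That moment is at most $Cs\sup_t|t|f(t)\chi(s|t|)^{j-1}$. Gaussian moment bounds and $\chi(st)\le(1+t)\chi(s)$ now give (16).

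Suppose $L\ge1$, $L\delta\le1/4$ and $\max\{\gamma,\delta\}\ge d/n$. We claim that
$$\mathbb E\sup|(P_n-P)(\ell_z-\ell_{z'})|\le C\log(eL)\sqrt{\delta\chi(\delta)d/n}, \tag{17}$$
where the supremum is over $z,z'$ within $L\delta$ of $z^\star$ and within $\delta$ of each other.

If $\gamma\ge d/n$, chain along nets of radii $s=2^{-j}\delta$. Their log-cardinalities are at most $Cd\,l_j$, where $l_j=j+\log(eL)$. By (16) and Bernstein's maximal inequality, level $j$ contributes at most
$$C\big\{\sqrt{s\chi(s)l_jd/n}+\chi(s)l_jd/n\big\}\le Cl_j\sqrt{s\chi(s)d/n},$$
since $\chi(s)d/n\le s$. The losses are continuous in $z$, so summing proves (17).

If $\gamma<h:=d/n\le\delta$, bracket $\phi$ between $\phi^h$ and $\phi^h(\cdot-h)$. The means of the brackets differ by at most $Ch$. Both (16) and the chaining apply to $\phi^h$ with $h$ in place of $\gamma$, and the coordinate $u$ absorbs the shift. Since $\chi(\delta)=1$ and $h\le\sqrt{\delta d/n}$, (17) follows again.

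By Lemma 1, a classifier with $\delta/2<\|z-z^\star\|\le\delta$ has $\mathcal E\ge c\min\{\delta^2/\tau^2,\delta\}$. Take $\delta=2^j\rho\le1/4$, and work on the event that the tolerance in (3) is below a small multiple of $e_n$. Markov's inequality and (17) bound the probability that $\widehat w$ lies in this shell by
$$C2^{-j}\ \text{ if }\delta\le\tau^2,\qquad C\sqrt{\alpha\tau^2/\delta}\ \text{ if }\delta>\tau^2.$$
Sum these bounds and use consistency. In the coordinate $x=\Gamma^{1/2}\theta/\rho$, we obtain $\|\widehat x\|=O_p(1)$.

Now index classifiers with $w_0>0$ by $x$, and put
$$Z_n(x)=e_n^{-1}(P-P_n)(\ell_x-\ell_0),\qquad K=\tau^2\Gamma^{-1}H.$$
The spectrum of $K$ is bounded above and away from zero. On $\|x\|\le L$, Lemma 1 gives
$$\{R_n(w^\star)-R_n(w)\}/e_n=Z_n(x)-\tfrac12x^\top Kx+o(1). \tag{18}$$
On this ball $\|z-z'\|\le2\rho\|x-x'\|$ for large $n$. By (17), the expected error from restricting $Z_n$ to a $\varsigma$-net is at most $C\sqrt\varsigma\log(eL/\varsigma)$.

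**Gaussian Replacement.** Uniformly on the ball,
$$d\operatorname{Var}\{Z_n(x)-Z_n(x')\}=aD_{\bar\gamma}(\|x-x'\|^2)+o(1), \tag{19}$$
where now $\bar\gamma=\gamma/\rho$ and $a=\bar f\max\{1,\bar\gamma\}$.

To see this, note that the left side equals $\omega\rho^{-2}\operatorname{Var}(\ell_x-\ell_{x'})$. The mean of the difference is $O(e_n)$, which is negligible by (15). Since $1-w_0=O(e_n)=o(\rho)$, (16) lets us replace $w_0$ by one.

Condition on $G$, and put $y=\rho x^\top G$ and $\Delta=\rho(x'-x)^\top G$. The conditional second moment is
$$\int_0^1\!\!\int_0^1(|\Delta|-\gamma|s-s'|)_+\big\{f(\varepsilon+\gamma s)+O(|y|+|\Delta|)\big\}\,ds'\,ds.$$
The $s'$-integral of the first factor is at most $|\Delta|\chi(|\Delta|)$, with equality outside a set of $s$ of measure at most $2\chi(|\Delta|)$. The function $f(\varepsilon+\gamma s)-\bar f$ has mean zero and size $O(\gamma)$. Replacing the braces by $\bar f$ therefore costs $O\{|\Delta|\chi(|\Delta|)(|y|+|\Delta|)\}$, which has expectation $O(\rho^3/\omega)$. Now (7) and the scaling $D_\gamma(\rho^2u)=\rho D_{\bar\gamma}(u)$ give (19).

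Let $K'$ be any deterministic symmetric sequence with spectrum in a fixed compact subset of $(0,\infty)$. On a $\varsigma$-net, consider
$$F=b^{-1}\log\sum_x\exp\big[b\{Z_n(x)-\tfrac12x^\top K'x\}\big],\qquad b=\vartheta d.$$
This is within $\log(3L/\varsigma)/\vartheta$ of the maximum over the net. Write $bZ_n=\sum_i\zeta_i$, with iid centered summands. By (15) and (16), $\mathbb E|\zeta_i(x)|^j\le C^jj!\,\omega\iota^j$, where $C$ depends on $L$ and $\vartheta$. Since $\iota\to0$,
$$\mathbb E|\zeta_i(x)|^je^{2|\zeta_i(x)|}\le C\omega\iota^j,\qquad j=2,3. \tag{20}$$
Gaussian summands with the same covariance also satisfy (20).

Replace the summands by these Gaussian ones, one at a time. Let $\langle\cdot\rangle_0$ be the Gibbs average without the current summand $\zeta$, and let $\langle\cdot\rangle_s$ be its tilt by $e^{s\zeta}$. For $0\le s\le1$, Jensen's inequality and Chebyshev's association inequality give
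$$\langle|\zeta|^3\rangle_s\le\langle|\zeta|^3e^{|\zeta|}\rangle_0\langle e^{|\zeta|}\rangle_0\le\langle|\zeta|^3e^{2|\zeta|}\rangle_0 .$$
The third derivative of $\log\langle e^{s\zeta}\rangle_0$ is at most $8\langle|\zeta|^3\rangle_s$ in absolute value. The first two Taylor terms have matching expectations. Hence the total change in $\mathbb EF$ is $O(n\omega\iota^3/b)=O(\iota)$.

Also $|\log\langle e^\zeta\rangle_0|\le\langle|\zeta|e^{|\zeta|}\rangle_0$. The Efron–Stein inequality and (20) therefore give $\operatorname{Var}F=O(n\omega\iota^2/b^2)=O(1/d)$.

Pass to a subsequence along which $\bar f$ converges and $\bar\gamma$ converges in $[0,\infty]$. If the latter limit is finite, (19) and the quantitative Sudakov–Fernique inequality reduce the Gaussian maximum on the net to that of $W$. Proposition 1 applies, and $\mathcal V$ is continuous in $(a,\bar\gamma)$ by dominated convergence.

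If $\bar\gamma\to\infty$, then $aD_{\bar\gamma}(u)=\bar fu+o(1)$. The comparison field is linear, with expected maximum $\frac12\bar fm_1(0)+o(1)$. This equals $\mathcal V+o(1)$, because $\int\kappa=\bar f$ and the bound $\kappa(t)\le\bar f/(\bar\gamma\sqrt{\pi t})$ forces $\int_0^{t_*}\kappa\to0$.

In both cases $q\asymp1$. Let $n\to\infty$, then $\vartheta\to\infty$, then $\varsigma\downarrow0$. For every sufficiently large fixed $L$,
$$\sup_{\|x\|\le L}\{Z_n(x)-\tfrac12x^\top K'x\}=\mathcal V(K')+o_p(1). \tag{21}$$

**Argmin.** Put $\tilde Q=\tau^2\Gamma^{-1/2}Q\Gamma^{-1/2}$, so that $\widehat\theta^\top Q\widehat\theta=e_n\widehat x^\top\tilde Q\widehat x$. Apply (21) to $K$ and to $K+s\tilde Q$, for small $s$ of either sign. With (3), (18) and tightness of $\widehat x$, this gives
$$\tfrac s2\,\widehat x^\top\tilde Q\widehat x\ge\mathcal V(K)-\mathcal V(K+s\tilde Q)-o_p(1).$$
Bound $\mathcal V(K+s\tilde Q)$ from above by inserting the minimizer $\lambda(t)$ for $K$. The resolvent identity and (12) give
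$$\mathcal V(K)-\mathcal V(K+s\tilde Q)\ge\frac s{2d}\int_0^\infty\kappa\operatorname{tr}[\tilde Q(K+\lambda)^{-2}]\,dt-Cs^2q .$$
Dividing by $s$ and letting $s\to0$ from both sides yields
$$\widehat x^\top\tilde Q\widehat x=\frac1d\int_0^\infty\kappa\operatorname{tr}[\tilde Q(K+\lambda)^{-2}]\,dt+o_p(1).$$

Finally, $\kappa(t)=\bar f\omega\rho^2\kappa_\gamma(\rho^2t)$ and $\omega\rho^2=\tau^4d/n$. Thus $\lambda(t)=\tau^2\lambda_n(\rho^2t)$, and the main term equals $\operatorname{tr}(Q\Omega)/e_n$. Taking $Q=I$ gives $\operatorname{tr}\Omega\asymp e_nq\asymp e_n$. Lemma 1 gives the risk statement. ∎

## 5 Proof of Theorem 2

We discard observations far from the window and show that the remaining problem separates. In this regime,
$$\gamma_c\asymp\sqrt{T/n}\to0,\qquad e_n\omega=\gamma_c^2,\qquad \tau^2/\gamma_c\to0,\qquad n\gamma_c\to\infty.$$
Also $d=n\gamma_c\sqrt\alpha\to\infty$. Put $S=U-\varepsilon$ and $\Delta_w=\theta^\top\Xi-(1-w_0)U$, so that $\ell_w=\phi(S+\Delta_w)$.

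**Rate and Far Observations.** Let $e_n\le\delta\le1/16$ and $b=\max\{\gamma,\delta\}$. Then $b\ge\omega$. Suprema below are over the cap $1-w_0\le\delta$.

Suppose $\psi(U,\cdot)$ vanishes at zero and is $\Lambda(U)$-Lipschitz. Symmetrization and contraction give
$$\begin{aligned}\mathbb E\sup|(P_n-P)\psi(U,\Delta_w)|&\le C(\sqrt{\delta T}+\delta)\sqrt{\mathbb E[\Lambda^2(1+U^2)]/n}\\&\le C\delta^{3/4}e_n^{1/4}\sqrt{b\,\mathbb E[\Lambda^2(1+U^2)]}.\end{aligned} \tag{22}$$
The last step uses $T/(nb)\le Ce_n$ and $nb\ge n\sqrt{\omega\delta}=n\gamma_c\sqrt{\delta/e_n}$.

Fix $N\ge\max\{2,16\varepsilon\}$. Call an observation *far* if $|S|>Nb$, and *near* otherwise. For a far observation $|(1-w_0)U|\le|S|/8$, and its loss changes only if $|\Delta_w|\ge|S|/2$. Hence
$$\mathbf 1_{\rm far}|\ell_w-\ell_{w^\star}|\le F_w:=\mathbf 1_{\rm far}\Big(\frac{4|\Delta_w|}{|S|}-1\Big)_+\le8\cdot\mathbf 1_{\rm far}\frac{(\theta^\top\Xi)^2}{S^2}.$$
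Taking $\Lambda=4\cdot\mathbf 1_{\rm far}/|S|$ in (22), we obtain
$$PF_w\le\frac{C\tau^2\delta}{Nb}=o(\delta),\qquad \mathbb E\sup|(P_n-P)F_w|\le\frac{C\delta^{3/4}e_n^{1/4}}{\sqrt N}. \tag{23}$$

Define $\ell_w^-=\phi^{\varsigma\delta}(S+\Delta_w)$ on near observations and $\ell_w^-=\ell_{w^\star}-F_w$ on far ones. Then $\ell_w^-\le\ell_w$. For a small fixed $\varsigma$, (4) and (23) give $P(\ell_w-\ell_w^-)\le c_0\delta/4$.

On near observations the Lipschitz constant is $O(1/b)$, so (22) applies to $\ell^-_w-\ell^-_{w^\star}$ with a bounded last factor. The single function $\ell_{w^\star}-\ell^-_{w^\star}$ has second moment $O(\delta^2/b)$. Together these give
$$\mathbb E\sup|(P_n-P)(\ell_w^--\ell_{w^\star})|\le C\delta^{3/4}e_n^{1/4}.$$

Suppose $\delta/2<1-\widehat w_0\le\delta$ and the tolerance in (3) is below $c_0e_n/8$. Lemma 1 then forces this supremum to be at least $c_0\delta/8$, which has probability at most $C(e_n/\delta)^{1/4}$. A dyadic sum and consistency give $1-\widehat w_0=O_p(e_n)$.

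From now on take $\delta=Le_n$ with $L$ large and fixed. By (23), far observations change the objective by at most $C_Le_n/\sqrt N$ in expected supremum. We omit them and send $N\to\infty$ at the end.

Let $J$ be the set of near observations, and let $\Xi_J$ have rows $\Xi_i^\top$ for $i\in J$. The set $J$ is independent of the noise, and $|J|=O_p(n\omega)$. Gordon's Gaussian minimum and maximum inequalities, with Gaussian concentration [24], give
$$\sup_{\|v\|=1}\big|\,\|\Xi_J^\top v\|-\sqrt T\,\big|=O_p(\tau\sqrt{n\omega}). \tag{24}$$
It suffices to treat subsequences along which $\gamma/\sqrt\eta$ converges in $[0,\infty]$.

**Narrow Windows.** Suppose the limit is finite. Then $e_n\asymp\omega\asymp\gamma_c$ and $n\omega=o(d)$. By (24), $\Xi_J\Xi_J^\top=T\{I+o_p(1)\}$ in operator norm.

For $u>0$, define the gain from moving one margin:
$$g_u(t)=\phi(t)-\inf_\Delta\{\phi(t+\Delta)+\Delta^2/(2u)\}.$$
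The ramp is the minimum of one and a hinge. Minimizing the two branches separately gives the optimal displacement
$$\mathsf d_u(t)=\min\{\gamma-t,\,u/\gamma\}\,\mathbf 1\{0\le\gamma-t\le y_u\},\qquad y_u=\begin{cases}\gamma+u/(2\gamma),&u\le2\gamma^2,\\ \sqrt{2u},&u\ge2\gamma^2.\end{cases}$$
For $\gamma=0$, read $u/\gamma=\infty$; the infimum is then approached from the right. Direct integration gives
$$\mathcal G(u):=\int g_u=\begin{cases}\dfrac u{2\gamma}-\dfrac{u^2}{24\gamma^3},&u\le2\gamma^2,\\[2mm]\dfrac23\sqrt{2u}-\dfrac\gamma2,&u\ge2\gamma^2,\end{cases}\qquad \int\mathsf d_u^2=2u^2\mathcal G'(u). \tag{25}$$
In particular, (10) says that $q_n=(n\bar f/T)\int\mathsf d_\eta^2$.

Since $n\omega\to\infty$, Chebyshev's inequality and monotonicity give $|(P_n-P)\{S\in I\}|=o_p(\omega)$, uniformly over intervals $I\subset[-C\omega,C\omega]$. Put $t_i=w_0U_i-\varepsilon$. Integration by parts then gives
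$$\frac1n\sum_i\psi(t_i)=\bar f\int\psi+o_p(e_n). \tag{26}$$
This holds uniformly on the cap, and over functions $\psi$ of variation $O(1)$ supported within $O(\omega)$ of zero. It applies to $g_u$ and to $\mathsf d_u^2/u$ when $u\asymp\eta$.

The same argument gives $n^{-1}\sum_i\{\phi(t_i)-\phi(S_i)\}=\frac12h_0\|\theta\|^2+o_p(e_n)$. Therefore
$$R_n(w)-R_n(w^\star)=\frac{h_0}2\|\theta\|^2+\frac1n\sum_{i\in J}\{\phi(t_i+\theta^\top\Xi_i)-\phi(t_i)\}+o_p(e_n). \tag{27}$$

Let $h=h_0+s$ for a small fixed $s$ of either sign. Use $\|\theta\|^2\ge T^{-1}\sum_J(\theta^\top\Xi_i)^2-o_p(e_n)$ and minimize each summand separately. This yields
$$R_n(w)-R_n(w^\star)+\frac s2\|\theta\|^2\ge-\bar f\,\mathcal G\Big(\frac T{nh}\Big)-o_p(e_n). \tag{28}$$

For a matching competitor, fix $\|\theta\|^2=(1+2\varsigma)^2q_n$, which determines the $t_i$. Solve
$$\theta^\top\Xi_i=(1+\varsigma)\,\mathsf d_\eta(t_i),\qquad i\in J.$$
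By (24) and (26), the minimum-norm solution has squared norm $(1+\varsigma)^2q_n\{1+o_p(1)\}$. With probability tending to one $|J|<d$, so adding a null vector gives the required norm.

Almost surely, each summand in (27) is then at most $-g_\eta(t_i)-\mathsf d_\eta(t_i)^2/(2\eta)$. Also $h_0q_n/2=\bar f\int\mathsf d_\eta^2/(2\eta)$. Letting $\varsigma\downarrow0$ gives
$$\inf R_n-R_n(w^\star)\le-\bar f\,\mathcal G(\eta)+o_p(e_n).$$
Combine this with (3) and (28):
$$\frac s2\|\widehat\theta\|^2\ge\bar f\Big\{\mathcal G\Big(\frac T{nh_0}\Big)-\mathcal G\Big(\frac T{n(h_0+s)}\Big)\Big\}-o_p(e_n).$$
By (25), the deterministic term is $sq_n/2+O(s^2e_n)$. Letting $s\to0$ from both sides proves $\|\widehat\theta\|^2=q_n+o_p(e_n)$.

**Wide Windows.** Suppose $\gamma/\gamma_c\to\infty$. Put $A=\mathbf 1\{0<S<\gamma\}$, and let $s_i$ be the distance from $S_i$ to $\{0,\gamma\}$. For every $h>0$,
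$$\Big|\phi(S_i+\Delta)-\phi(S_i)+\frac{A_i\Delta}\gamma\Big|\le\frac{(|\Delta|-s_i)_+}\gamma\le\frac{\Delta^2/h+h\mathbf 1\{s_i\le h\}}\gamma .$$
By (24), $\sum_J\Delta_{w,i}^2=O_p\{n\gamma e_n(e_n+\tau^2)\}$ uniformly on the cap. The linearization error in the objective is therefore
$$e_n\,O_p\{(e_n+\tau^2)/h+h^2/\gamma_c^2\}.$$
Since $e_n+\tau^2=o(\gamma_c)$, we can choose $h$ to make this $o_p(e_n)$.

Also $P_n[AU]/\gamma=h_0+o_p(1)$. With $\zeta=P_n[A\Xi]/\gamma$, we obtain
$$R_n(w)-R_n(w^\star)=\tfrac12h_0\|\theta\|^2-\theta^\top\zeta+o_p(e_n).$$
Hence $\widehat\theta=\zeta/h_0+o_p(\sqrt{e_n})$. Given the $U_i$, the vector $\zeta$ is centered Gaussian with covariance $\Gamma P_nA/(n\gamma^2)$. Since $d\to\infty$ and $n\gamma\to\infty$,
$$\|\widehat\theta\|^2=\frac{\bar fT}{n\gamma h_0^2}\{1+o_p(1)\}=q_n\{1+o_p(1)\}.$$

In both cases $q_n\asymp e_n$. The risk statement follows from Lemma 1 and $\tau\to0$. ∎

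## 6 Efficiency Saturation and Classification

In the notation of [1],
$$p=\gamma\bar f,\qquad h_z=m\bar f=h_0+h_1\sigma^2,\qquad h_b=h_0+h_1\tau^2,\qquad v_b=\frac{\tau^2p}{\gamma^2h_b^2}.$$
Define two functions that involve no model parameters:
$$\Psi_{\rm col}(x)=\int_0^\infty\min\Big\{\frac1x,\kappa_1(t)\Big\}dt,\qquad \Psi_{\rm mem}(x)=\begin{cases}1-x/6,&x\le2,\\ \sqrt{8/(9x)},&x\ge2.\end{cases}$$
Both decrease strictly from one to zero. By (5), $\Psi_{\rm col}(x)=1-x/\pi+o(x)$ at zero, and $\Psi_{\rm col}(x)\sim3(16\pi x)^{-1/3}$ at infinity.

**Corollary 1 (Three-Factor Decomposition).** *Let $\Gamma=\tau^2I_k$ and $\gamma>0$. Let $\widehat\theta_{\rm mean}$ be the tail of the normalized signed mean. Then*
$$\frac{\|\widehat\theta\|^2}{\|\widehat\theta_{\rm mean}\|^2}=\frac1p\Big(\frac{h_z}{h_b}\Big)^2\,\Psi\,\{1+o_p(1)\},$$
*where*
$$\Psi=\Psi_{\rm col}\Big(\frac{\tau^2kv_b}{n\gamma^2}\Big)\ \text{ under Theorem 1},\qquad \Psi=\Psi_{\rm mem}\Big(\frac{\tau^2k}{n\gamma^2h_b}\Big)\ \text{ under Theorem 2}.$$
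*In either regime, the two-factor formula of [1] is asymptotically correct if and only if $\gamma/\gamma_c\to\infty$.*

*Proof.* The tail of the signed sample mean is $N(0,\tau^2I_k/n)$. Since $k\to\infty$ and $T/n\to0$, we have $\|\widehat\theta_{\rm mean}\|^2=T(nm^2)^{-1}\{1+o_p(1)\}$.

Under Theorem 1, (8) and (9) give
$$\tau^2\operatorname{tr}\Omega=\int_0^\infty\min\Big\{1,\frac{\bar fk\tau^4}{nh_b^2}\kappa_\gamma(t)\Big\}dt. \tag{29}$$
Substitute $t=\gamma^2s$. Under Theorem 2, rearrange (10) and use $h_b/h_0\to1$. The two arguments of $\Psi$ have orders $(\gamma_c/\gamma)^3$ and $(\gamma_c/\gamma)^2$, which proves the last claim. ∎

Identity (29) also holds at $\gamma=0$, where it gives
$$\|\widehat\theta\|^2=3\Big(\frac{f(\varepsilon)\,\tau k}{4\sqrt\pi\,nh_b^2}\Big)^{2/3}\{1+o_p(1)\}.$$
The saturated error thus has order $(\tau k/n)^{2/3}$ in the collective regime. By (11), it has order $(\tau^2k/n)^{1/2}$ under memorization. Only the second is a function of the total tail energy.

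The robust classification error is the risk at width zero. By Lemma 1, its curvature is $H_{01}=\varepsilon f(\varepsilon)I+f'(\varepsilon)\Gamma$. At every training width in $[0,\gamma_0]$, its excess at $\widehat w$ is therefore asymptotic in probability to $\frac12\operatorname{tr}(H_{01}\Omega)$ under Theorem 1, and to $\frac12\varepsilon f(\varepsilon)q_n$ under Theorem 2.

**Corollary 2 (Noise Features as a Ridge Penalty).** *Let $\Gamma=\operatorname{diag}(\sigma^2I_{r-1},\tau^2I_k)$ with $\tau$ fixed, $r\asymp d\to\infty$ and $d=o(n)$. The principal part $\widehat t$ of $\widehat\theta$ satisfies*
$$\|\widehat t\|^2=\frac{(r-1)\sigma^2\bar f}n\int_0^\infty\frac{\kappa_\gamma(t)\,dt}{\{h_z+\sigma^2\lambda_n(t)\}^2}\;\{1+o_p(1)\}.$$
*At fixed $n$, $r$ and $\gamma$, the deterministic factor decreases strictly in $k$.*

*Proof.* Take $Q$ to be the principal projection in Theorem 1. The eigenvalues of $\Omega$ are mutually comparable, so $\operatorname{tr}(Q\Omega)\asymp e_n$. Raising $k$ increases the left side of (8). Hence $\lambda_n(t)$ does not decrease, and it increases strictly wherever it is positive. ∎

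In the fixed-dimensional theory, the principal variance does not depend on $k$. At narrow widths the dependence is of first order. For example, when $\tau=\sigma$ and $\gamma=0$, the principal error is proportional to $(r-1)d^{-1/3}$. Appending $k=7(r-1)$ pure-noise features then halves it, while the total squared error grows fourfold.

## 7 Discussion

The selection factor $1/p$ describes ramp fitting down to the width $\gamma_c$ and overstates the cost from there on. Narrowing the window further changes the error by at most a constant factor. In the collective regime the error keeps rising toward its zero-one value. Under memorization it reaches that value at a positive width, where the optimal scalar displacement carries every moved margin all the way to the end of the window.

Several cases remain open. When $\alpha$ has a finite positive limit, about $d$ observations lie in the critical window, and neither Gaussian replacement nor near-orthogonality applies. Our covariance assumption also excludes a second principal direction when $\tau\to0$. Finally, the results concern convergence in probability for approximate global minimizers. They do not show that a local solver attains (3), and we have not tested their finite-sample accuracy numerically.

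## References

[1] K. Wang, D. Wang and W. Chen. Tail geometry and statistical efficiency of adversarial ramp fitting. arXiv:2609.23688, 2026.

[2] J.-Y. Koo, Y. Lee, Y. Kim and C. Park. A Bahadur representation of the linear support vector machine. *J. Mach. Learn. Res.* 9, 2008.

[3] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[4] J. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 1992.

[5] D. Mukherjee, M. Banerjee and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49, 2021.

[6] M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv preprint, 2025.

[7] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

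[8] M. Mézard and G. Parisi. Replica field theory for random manifolds. *J. Physique I* 1, 1991.

[9] Y. Fyodorov and H.-J. Sommers. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. *Nuclear Phys. B* 764, 2007.

[10] Y. Fyodorov and P. Le Doussal. Manifolds pinned by a high-dimensional random landscape: Hessian at the global energy minimum. arXiv:1903.07159, 2019.

[11] A. Klimovsky. High-dimensional Gaussian fields with isotropic increments seen through spin glasses. arXiv:1108.5300, 2011.

[12] G. Ben Arous and P. Kivimae. The free energy of the elastic manifold. arXiv preprint, 2024.

[13] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 2017.

[14] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.

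[15] M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68, 2003.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[17] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.

[18] M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.* 29, 2024.

[19] S. Sen. Optimization on sparse random hypergraphs and spin glasses. *Random Structures Algorithms* 53, 2018.

[20] D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

[21] H. Wang, Y. Shao and N. Xiu. Proximal operator and optimality conditions for ramp loss SVM. *Optim. Lett.* 16, 2022.

[22] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

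[23] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
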